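# Second-Moment Clipping in Decentralized Adaptive TD(λ) Learning: A Sharp Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—The decentralized adaptive temporal-difference (TD) algorithm D-AMSTD(λ) sets its learning rates by tracking the network average of the agents' second moments. It clips the tracker at a level that none of these moments exceeds, so the clip appears harmless. This article shows that it can discard almost all of the tracked quantity and determines the worst case. Let 1−σ be the spectral gap of the symmetric weight matrix, β₂ the second-moment parameter, and ℓ = ln[(1−β₂)/(1−σ)]. As ℓ grows, the smallest fraction that survives, over networks of all sizes, is (1+o(1))π/ℓ. For positive semidefinite weights, it is (1+o(1))2π/ℓ. Raising the clipping level by the factor ℓ/π makes the loss vanish asymptotically, and this threshold is sharp. The worst case is approached by actual runs of the algorithm. Finally, cycle graphs attain the worst-case order, whereas star graphs always retain a quarter.**

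***Index Terms*—AMSGrad, clipping, dynamic average consensus, multiagent reinforcement learning, temporal-difference (TD) learning.**

## I. Introduction

In decentralized policy evaluation, agents with private rewards estimate a common value function by communicating with their neighbors. Adaptive learning rates create a difficulty in such problems, because agents that scale their updates differently solve a reweighted problem. Chen et al. [2] addressed it by letting every agent track the average of the AMSGrad [3] second moments. Their tracker is linear and preserves this average exactly.

Zhu et al. [1] carried the construction over to TD(λ) learning. Their algorithm, D-AMSTD(λ), makes one change to the tracker: after each increment, its state is clipped at $G_\infty^2$, where $G_\infty$ bounds the gradients [1, Eq. (24)]. Every local second moment is at most $G_\infty^2$, and so is the average. However, an agent adds its own increments to those it has received from others, and the sum can temporarily exceed $G_\infty^2$. The excess is then lost permanently. This raises the following question:

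*How much of the second moment survives the clip in D-AMSTD(λ), and how high must the clipping level be for almost all of it to survive?*

Standard consensus estimates are far too coarse to answer it, since the loss is nonlinear and depends on the timing of the increments at every time scale. We use a Fourier transform in time, together with a Lyapunov function indexed by time scales. The contributions are as follows.

1) We determine the worst-case surviving fraction, including its leading constant, for every clipping level at or above $G_\infty^2$. The bound does not depend on the number of agents.
2) We construct extremal networks and show that their behavior occurs in runs of D-AMSTD(λ) that satisfy the assumptions of [1].
3) We give a bound with explicit constants and determine the worst-case order on cycles and stars, the main test topologies of [1].

*Organization:* Section II discusses earlier work. Sections III and IV describe the algorithm and formulate the problem. Section V states the results, which are proved in Section VI. Section VII treats specific networks, and Section VIII concludes.

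*Notation:* We write $x_+=\max(x,0)$, $\iota=\sqrt{-1}$, $\mathbb 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. Products, quotients, square roots, minima, and inequalities of vectors are entrywise. Unless stated otherwise, $C$, $c$, and the constants implied by $O(\cdot)$ and $\asymp$ are absolute.

## II. Related Work

The unclipped tracker is a dynamic average consensus scheme [4], introduced into adaptive gradient methods in [2]. Kia et al. [5] designed consensus trackers for bounded control commands, whereas [1] saturates the state itself. The analysis in [1] bounds the tracker between $\epsilon$ and $G_\infty^2$ but does not identify its limit.

The closest quantitative result concerns maximal transition probabilities. Norris et al. [6, Prop. 1.5] proved an inequality that, for a symmetric stochastic $N\times N$ matrix, reads
$$\sum_j\sup_{k\ge0}(A^k)_{ij}\le 2e\max(1,\ln N).$$
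Combined with Lemma 1 below, it guarantees a surviving fraction of order $1/\ln N$. This tends to zero with $N$ even when the gap is fixed. The usual geometric-series consensus estimate is independent of $N$, but guarantees only order $e^{-\ell}$. We obtain order $1/\ell$, the exact constant, and the threshold for the clipping level.

Lower bounds on the surviving fraction are related by duality to weak-type maximal inequalities. In that area, Spector and Stockdale [7] recently proved a bound logarithmic in the dimension for the Euclidean heat maximal operator. We do not use their result.

Several of our tools are classical. Lemma 1 is a maximum principle of potential theory. Proposition 1 uses the second-moment method for hitting probabilities, as in [8]. The schedule used on the cycle is a discrete analog of the Cantor-type sets studied in connection with thermal capacity [9].

## III. Preliminaries

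Consider $N$ agents that observe one trajectory $(s_t)$ of a finite, irreducible, aperiodic Markov chain. Agent $i$ receives the reward $r_{i,t}=\mathcal R_i(s_t,s_{t+1})$. The value of the average reward, with discount $\gamma\in(0,1)$, is approximated by $\phi(s)^\top\theta$ with $\theta\in\mathbb R^d$. For $\lambda\in[0,1]$, the eligibility trace is $z_t=\gamma\lambda z_{t-1}+\phi(s_t)$, with $z_0=0$.

Given weights $A=[a_{ij}]$, a learning rate $\alpha>0$, and $\beta_1,\beta_2\in[0,1)$, each agent computes, for $t\ge1$,
$$
\begin{aligned}
g_{i,t}&=z_t\big[r_{i,t}+(\gamma\phi(s_{t+1})-\phi(s_t))^\top\theta_{i,t}\big],\\
m_{i,t}&=\beta_1m_{i,t-1}+(1-\beta_1)g_{i,t},\\
v_{i,t}&=\beta_2v_{i,t-1}+(1-\beta_2)g_{i,t}^2,\qquad \tilde v_{i,t}=\max(\tilde v_{i,t-1},v_{i,t}),\\
w_{i,t}&=\sum_ja_{ij}w_{j,t-\frac12},\qquad
\theta_{i,t+1}=\sum_ja_{ij}\theta_{j,t}+\alpha\frac{m_{i,t}}{\sqrt{w_{i,t}}},
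\end{aligned}\tag{1}
$$
and
$$w_{i,t+\frac12}=\min\big(w_{i,t}+\tilde v_{i,t}-\tilde v_{i,t-1},\ \epsilon+h(G_\infty^2-\epsilon)\big).\tag{2}$$
Initially, $m_{i,0}=0$ and $w_{i,1/2}=v_{i,0}=\tilde v_{i,0}=\epsilon\mathbb 1$.

We call $h\ge1$ the *headroom*. The choice $h=1$ is D-AMSTD(λ), and $h=\infty$ gives the tracker of [2]. We read the summand of [1, Eq. (22)] with index $j$, as in [2]. We omit the floor $\max(\cdot,\epsilon)$, which is never active.

## IV. Assumptions and the Retention Ratio

### A. Assumptions

*Assumption 1:* The matrix $A$ is symmetric and doubly stochastic. Its eigenvalues on $\mathbb 1^\perp$ lie in $[-\sigma,\sigma]$, where $\sigma<1$.

*Assumption 2:* We have $0<\epsilon<G_\infty^2$ and $\|g_{i,t}\|_\infty\le G_\infty$ for all $i$ and $t$.

Assumption 2 is the gradient bound stated in [1, Lemma 1]. Section VII shows that symmetry cannot be dropped from Assumption 1.

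### B. Retention Ratio

The tracker acts coordinatewise, so fix one coordinate. Define
$$b=1-\beta_2,\qquad \ell=\Big(\ln\frac{1-\beta_2}{1-\sigma}\Big)_+,\qquad \nu_0=be^{-\ell}=\min(b,1-\sigma),$$
and normalize the increments and the tracker by
$$\delta_t(i)=\frac{\tilde v_{i,t}-\tilde v_{i,t-1}}{G_\infty^2-\epsilon},\qquad y_t(i)=\frac{w_{i,t+1/2}-\epsilon}{G_\infty^2-\epsilon}.$$
The clipped tracker $y$ and its unclipped counterpart $u$ satisfy
$$y_t=\min(Ay_{t-1}+\delta_t,\,h),\qquad u_t=Au_{t-1}+\delta_t,\tag{3}$$
where all three sequences vanish for $t\le0$. Since $\epsilon\le\tilde v_{i,t}\le G_\infty^2$ and $v_{i,t}\le\beta_2\tilde v_{i,t-1}+bG_\infty^2$,
$$0\le\delta_t(i)\le b,\qquad \sum_t\delta_t(i)\le1.\tag{4}$$

The accepted increment $\delta'_t=y_t-Ay_{t-1}$ lies between $0$ and $\delta_t$. Put $M=\sum_{i,t}\delta_t(i)$ and $R=\sum_{i,t}\delta'_t(i)$, and suppose $M>0$. Then $y_t\to(R/N)\mathbb 1$, so all $w_{i,t}$ have a common limit $w_\infty$. The *retention ratio* is
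$$\rho=\frac RM=\frac{w_\infty-\epsilon}{\bar v_\infty-\epsilon},\qquad \bar v_\infty=\lim_{t\to\infty}\frac1N\sum_i\tilde v_{i,t}.$$
Without clipping, $\rho=1$.

## V. Main Results

Let $\rho^*(\sigma,\beta_2,h)$ be the infimum of $\rho$ over all $N$, all matrices, and all gradient sequences satisfying Assumptions 1 and 2. Let $\rho_+^*$ be the same infimum over positive semidefinite matrices.

*Theorem 1:* As $\ell\to\infty$, uniformly in $\beta_2\in[0,1)$ and $h\ge1$,
$$\rho^*=\big(1+O(\ell^{-1/7})\big)\min\Big\{1,\frac{\pi h}{\ell}\Big\},\qquad
\rho_+^*=\big(1+O(\ell^{-1/7})\big)\min\Big\{1,\frac{2\pi h}{\ell}\Big\}.$$

The lower bounds follow from a property of the linear tracker. Set $\kappa=1/(2\pi)$ if $A$ is positive semidefinite, and $\kappa=1/\pi$ otherwise.

*Theorem 2:* Under Assumption 1, if $\delta$ satisfies (4) and $\ell\ge2$, then
$$\sum_{i,t}\delta_t(i)\,\big(u_t(i)-\kappa\ell\big)_+\le CM\ell^{2/3}\ln\ell .$$

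The next bound has explicit constants and holds for every $\ell$.

*Proposition 1:* Under Assumptions 1 and 2, if $A$ has $k$ distinct eigenvalues, then
$$\rho\ge\frac{h}{h+\min\{k,\ 3+2\ell/\pi\}}.$$

Finally, the infima are unchanged if the gradients must be generated by the algorithm.

*Proposition 2:* Fix $\gamma,\lambda,\beta_1$, and $\eta>0$. Let $A$ and a scalar gradient sequence satisfy Assumptions 1 and 2, with retention ratio $\rho^\circ$. There are a policy evaluation problem with $\phi\equiv1$, a reward bound $r_{\max}$, and a constant $D_\infty>0$ satisfying the relation of [1],
$$G_\infty=\frac{(1+\gamma)D_\infty+r_{\max}}{1-\gamma\lambda},$$
with the following property. For all sufficiently small $\alpha$, the run of (1) and (2) from $\theta_{i,1}=0$ almost surely satisfies Assumption 2, $\sup_{i,j,t}|\theta_{i,t}-\theta_{j,t}|\le D_\infty$, and $|\rho-\rho^\circ|\le\eta$.

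*Remark 1:* Theorem 1 gives a sharp threshold. With $h\ge\ell/\pi$, every network loses only an $O(\ell^{-1/7})$ fraction. With $h\le(1-\eta)\ell/\pi$, some networks lose at least $\eta-o(1)$. Alternatively, choosing $\beta_2\ge\sigma$ gives $\ell=0$, and hence $\rho\ge1/4$ at the original clipping level.

*Remark 2:* The limiting learning rate $\alpha/\sqrt{w_\infty}$ exceeds the intended rate $\alpha/\sqrt{\bar v_\infty}$ by a factor of at most $\rho^{-1/2}$. For fixed $\delta$, this factor is approached as $\epsilon/G_\infty^2\to0$. The worst-case inflation in D-AMSTD(λ) is therefore $(1+o(1))\sqrt{\ell/\pi}$.

## VI. Nonasymptotic Analysis of the Clipped Tracker

Truncating $\delta$ at time $T$ does not change (3) up to time $T$. By monotone convergence, it suffices to prove Theorem 2 and the lower bounds on $\rho$ for finitely supported $\delta$.

We work with functions on $\{1,\dots,N\}\times\mathbb Z$, and write
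$$\langle f,g\rangle=\sum_{i,t}f_t(i)g_t(i),\qquad \|f\|_\delta^2=\langle f^2,\delta\rangle.$$
For $\nu\in[0,1]$, define
$$(\mathcal Af)_t=Af_{t-1},\qquad U_\nu=\sum_{k\ge0}(1-\nu)^k\mathcal A^k .$$
Then $u=U_0\delta$ and $y=U_0\delta'$. The adjoint $U_\nu^*$ is the same operator with time reversed.

We first relate the clipped tracker to the linear one.

*Lemma 1:* The following statements hold.

(a) If $f\ge0$ is finitely supported and $U_0f\le H$ on its support, where $H>0$, then $U_0f\le H$ everywhere. The same holds for $U_0^*$.

(b) For every $H>0$, $R\ge\min(1,h/H)\,\langle\delta,\mathbf 1_{\{u\le H\}}\rangle$.

(c) If $f\ge0$ and $U_0^*f\ge\Lambda>0$ on the support of $\delta$, then $R\le h\langle f,1\rangle/\Lambda$.

*Proof:* Off the support of $f$, each value of $U_0f$ is an average of values at the preceding time. Induction gives (a).

For (b), put $f=\min(1,h/H)\,\delta\,\mathbf 1_{\{u\le H\}}$. Then $f\le\delta$, and $U_0f\le h$ by (a). Induction in (3) gives $U_0f\le y$. Summing over agents at a late time gives $\langle f,1\rangle\le R$.

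For (c), $\Lambda R\le\langle\delta',U_0^*f\rangle=\langle y,f\rangle\le h\langle f,1\rangle$. ∎

Next, let $\widehat f(\omega)=\sum_te^{-\iota\omega t}f_t$, let $d\bar\omega=d\omega/(2\pi)$ on $[-\pi,\pi]$, and write $s=|\sin\omega|$. By (4), the Cauchy–Schwarz inequality at each agent, and Parseval's identity,
$$\|\widehat{f\delta}(\omega)\|\le\|f\|_\delta,\qquad \int\|\widehat\delta\|^2d\bar\omega\le bM.\tag{5}$$

For $\nu>0$, the operator $U_\nu$ acts on the eigenspace of an eigenvalue $x$ of $A$ by the multiplier $1/q_\nu$, where
$$q_\nu=1-(1-\nu)xe^{-\iota\omega}.$$
Since $|q_\nu|=|e^{\iota\omega}-(1-\nu)x|$ and $|q_0-q_\nu|\le\nu$,
$$|q_\nu|\ge\max(\nu,s),\qquad |q_0|\le2|q_\nu|.\tag{6}$$
For $0<\nu\le\nu'\le1$, the multiplier $\mu$ of $U_\nu-U_{\nu'}$ therefore satisfies
$$|\mu|\le\frac{\nu'}{|q_\nu||q_{\nu'}|}\le\frac{\nu'}{\max(\nu,s)\max(\nu',s)}.\tag{7}$$

We also use the Poisson kernel. For $|x|<1$,
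$$0\le P_x(\omega):=\sum_{k\in\mathbb Z}x^{|k|}e^{\iota k\omega}=\frac{1-x^2}{1-2x\cos\omega+x^2}\le\frac1s.\tag{8}$$
The last inequality is $(1-x^2)s+2x\cos\omega\le1+x^2$, which follows from Cauchy–Schwarz. Moreover, $\operatorname{Re}(1/q_\nu)=(1+P_{(1-\nu)x})/2$.

*Lemma 2:* For real $f,g$ and $0<\nu\le\nu'\le1$,
$$|\langle f\delta,(U_\nu-U_{\nu'})(g\delta)\rangle|\le C\big(1+\ln\tfrac{\nu'}\nu\big)\|f\|_\delta\|g\|_\delta,\tag{9}$$
$$\langle f\delta,(U_\nu-U_{\nu'})(f\delta)\rangle\le\big(\kappa\ln\tfrac{\nu'}\nu+C\big)\|f\|_\delta^2,\tag{10}$$
$$|\langle f\delta,(U_0-U_{\nu_0}+U_b)(g\delta)\rangle|\le C\|f\|_\delta\|g\|_\delta.\tag{11}$$
Consequently,
$$|\langle f\delta,U_0(g\delta)\rangle|\le C(1+\ell)\|f\|_\delta\|g\|_\delta.\tag{12}$$

*Proof:* By Parseval's identity and (5), the constants in (9) and (10) are at most $\int\max_x|\mu|\,d\bar\omega$ and $\int\max_x(\operatorname{Re}\mu)_+\,d\bar\omega$, respectively. By (7), the ranges $s\le\nu$ and $s\ge\nu'$ contribute $O(1)$ to both integrals.

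On the remaining range, $|\mu|\le1/s$ by (7), and $\operatorname{Re}\mu\le1/(2s)$ by (8). Furthermore,
$$\int_{\nu<s<\nu'}\frac{d\bar\omega}{s}=\frac2\pi\int_\nu^{\nu'}\frac{ds}{s\sqrt{1-s^2}}\le\frac2\pi\ln\frac{\nu'}\nu+C.$$
This proves (9), and (10) with $\kappa=1/\pi$. If $x\ge0$ and $\cos\omega\le0$, then $|q_\nu|,|q_{\nu'}|\ge1$, so $|\mu|\le1$. For positive semidefinite $A$, only half of the circle thus contributes to the logarithm.

For (11), the bound $\delta\le b$ gives $U_b\delta\le1$ and $U_b^*\delta\le1$. The Schur test then bounds the term with $U_b$. On the span of $\mathbb 1$, the operator $U_0-U_{\nu_0}$ has a kernel with values in $[0,1/N]$. It contributes at most $(M/N)\|f\|_\delta\|g\|_\delta$, and $M\le N$. On $\mathbb 1^\perp$, we have $|q_0|\ge\max(1-\sigma,s)$. The multiplier is then at most $\nu_0/\max(\nu_0,s)^2$ in modulus, which has bounded integral.

Adding (9), with $(\nu,\nu')=(\nu_0,b)$, to (11) gives (12). ∎

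Inequality (10) bounds only an average. To prove Theorem 2, we must apply it where the coarser time scales have already made the tracker large. The next two lemmas make this possible. Define
$$S_1(f)^2=\sum_{i,j}a_{ij}\sup_t|f_t(i)-f_{t-1}(j)|^2,\qquad S_2(f)^2=\sum_i\sup_t|f_{t+1}(i)-f_{t-1}(i)|^2.$$

*Lemma 3:* Let $\ell\ge1$, $\nu_0\le\nu\le b$, and $Z=(U_{\nu_0}-U_\nu)\delta$. Then
$$S_1(Z)\le C\ell\sqrt{\nu M},\qquad S_2(Z)\le C\ell\nu\sqrt M.$$

*Proof:* For $p\in\mathbb C^N$, symmetry gives
$$\sum_{i,j}a_{ij}|p(i)-e^{-\iota\omega}p(j)|^2=2p^*(I-A\cos\omega)p.$$
Let $\mu$ be the multiplier of $U_{\nu_0}-U_\nu$. Fourier inversion and Minkowski's inequality yield
$$S_1(Z)\le\int\max_x\Big\{\sqrt{2(1-x\cos\omega)}\,|\mu|\Big\}\|\widehat\delta\|\,d\bar\omega,\qquad
S_2(Z)\le\int2s\max_x|\mu|\,\|\widehat\delta\|\,d\bar\omega.$$
Since $1-x\cos\omega\le|q_0|\le2|q_\nu|$, (6) and (7) give $S_1(Z)\le2\sqrt\nu\,J$ and $S_2(Z)\le2\nu J$, where
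$$J=\int\frac{\|\widehat\delta\|}{\max(\nu_0,s)}\,d\bar\omega.$$
The range $s\le b$ contributes at most $C\ell\sqrt M$ to $J$, because $\|\widehat\delta\|\le\sqrt M$. By Cauchy–Schwarz and (5), the range $s>b$ contributes at most $(C/b)^{1/2}(bM)^{1/2}$. Hence $J\le C\ell\sqrt M$. ∎

*Lemma 4:* Suppose that $U_0\delta\le K$ and $U_0^*\delta\le K$ everywhere. For every function $\psi$ with values in $[0,1]$ and every $\nu\in(0,1]$,
$$\big|\langle\psi^2\delta,U_\nu\delta\rangle-\langle\psi\delta,U_\nu(\psi\delta)\rangle\big|\le2K\sqrt M\Big(\frac{S_1(\psi)}{\sqrt\nu}+\frac{S_2(\psi)}\nu\Big).$$

*Proof:* Put $X=U_\nu\delta$ and $Y=U_\nu^*(\psi\delta)$. Both take values in $[0,K]$. The vectors $\sum_tX_t$ and $\sum_tY_t$ are bounded entrywise by $\sum_k(1-\nu)^kA^k\sum_t\delta_t$. Thus their entries are at most $1/\nu$ and their norms are at most $\sqrt M/\nu$. In particular,
$$\sum_tX_t(i)^2\le K/\nu,\qquad \sum_tY_t(i)^2\le K/\nu.\tag{13}$$

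Let $\mathcal D(f)=\sum_{t,i,j}a_{ij}(f_t(i)-f_{t-1}(j))^2$. As $X\ge0$,
$$\mathcal D(X)=2\langle X,(I-\mathcal A)X\rangle\le2\langle X,(I-(1-\nu)\mathcal A)X\rangle=2\langle X,\delta\rangle\le2KM.\tag{14}$$
Likewise, $\mathcal D(Y)\le2KM$.

Viewing $\psi$ as a multiplication operator, we have
$$\psi U_\nu-U_\nu\psi=(1-\nu)U_\nu(\psi\mathcal A-\mathcal A\psi)U_\nu.$$
The difference to be estimated is therefore $(1-\nu)\Sigma$, where
$$\Sigma=\sum_{t,i,j}a_{ij}Y_t(i)X_{t-1}(j)\,[\psi_t(i)-\psi_{t-1}(j)].$$
Exchange $i$ and $j$, shift $t$ by one, and add the resulting expression to the original. Since $a_{ij}=a_{ji}$,
$$
\begin{aligned}
2\Sigma={}&\sum_{t,i,j}a_{ij}[\psi_t(i)-\psi_{t-1}(j)]\;Y_t(i)\,[X_{t-1}(j)-X_t(i)]\\
&+\sum_{t,i,j}a_{ij}[\psi_t(i)-\psi_{t-1}(j)]\;X_t(i)\,[Y_t(i)-Y_{t+1}(j)]\\
&+\sum_{t,i,j}a_{ij}[\psi_{t+1}(j)-\psi_{t-1}(j)]\;X_t(i)\,Y_{t+1}(j).
\end{aligned}
$$
By Cauchy–Schwarz, (13), and (14), each of the first two sums has modulus at most $S_1(\psi)\sqrt{K/\nu}\sqrt{2KM}$. The third has modulus at most $KS_2(\psi)\|\sum_tY_t\|\le KS_2(\psi)\sqrt M/\nu$. ∎

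We now prove the main results.

*Proof of Theorem 2:* For bounded $\ell$, the claim follows from (12). Assume that $\ell$ is large.

*1) Truncation.* Let $E$ be the set where $U_0\delta>\ell^2$ or $U_0^*\delta>\ell^2$. By (12), both functions have $\|\cdot\|_\delta$-norm at most $C\ell\sqrt M$. Chebyshev's inequality gives $\|\mathbf 1_E\|_\delta\le C\sqrt M/\ell$.

Replacing $\delta$ by $\delta\mathbf 1_{E^c}$ preserves (4) and does not increase $M$. By (12), it decreases the sum in the theorem by at most
$$\langle\mathbf 1_E\delta,U_0\delta\rangle+\langle\delta,U_0(\mathbf 1_E\delta)\rangle\le CM.$$
By Lemma 1(a), we may therefore assume the hypothesis of Lemma 4 with $K=\ell^2$.

*2) One block of scales.* Put $L=\lceil\ell^{2/3}\rceil$, $B=\ell/L$, and $\nu_k=\nu_0e^{kB}$, so that $\nu_L=b$. Define
$$Z^k=(U_{\nu_0}-U_{\nu_k})\delta-\kappa kB,\qquad \psi^k=\min\{1,(Z^k)_+/L\}.$$
Fix $k<L$, write $\psi=\psi^k$, and let $\nu'=\ell^6\nu_k$. Since $B\asymp\ell^{1/3}$, we have $\nu'\le\nu_{k+1}$.

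The function $\psi$ is a 1-Lipschitz function of $(U_{\nu_0}-U_{\nu_k})\delta$, so it obeys the bounds of Lemma 3 with $\nu=\nu_k$. At $\nu=\nu'$ and at $\nu=\nu_{k+1}$, the error in Lemma 4 is thus at most
$$C\ell^3M(\ell^{-3}+\ell^{-6})\le CM.$$
Combining this with (10) gives
$$\langle\psi^2\delta,(U_{\nu'}-U_{\nu_{k+1}})\delta\rangle\le\kappa B\|\psi\|_\delta^2+CM.$$
By (9), $\langle\psi^2\delta,(U_{\nu_k}-U_{\nu'})\delta\rangle\le CM\ln\ell$. Adding these estimates proves the first bound below, and (9) gives the second:
$$\langle\psi^2\delta,Z^{k+1}-Z^k\rangle\le CM\ln\ell,\qquad \|Z^{k+1}-Z^k\|_\delta^2\le CB^2M.\tag{15}$$

*3) Lyapunov function.* Let
$$F(z)=\int_0^z\min(1,x_+/L)^2dx,\qquad \mathfrak L(k)=\langle\delta,F(Z^k)\rangle.$$
Then $\mathfrak L(0)=0$, $F(z)\ge z_+-L$, and $F'$ is $(2/L)$-Lipschitz. Since $F'(Z^k)=(\psi^k)^2$ and $B^2\le L$, (15) yields
$$\mathfrak L(k+1)-\mathfrak L(k)\le CM\ln\ell+CB^2M/L\le CM\ln\ell.$$
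Summing over $k$ gives $\langle\delta,(Z^L)_+\rangle\le CLM\ln\ell$. Finally,
$$u-\kappa\ell=Z^L+(U_0-U_{\nu_0}+U_b)\delta.$$
The last term is nonnegative and contributes at most $CM$ by (11). ∎

*Proof of Theorem 1:*

*1) Lower bounds.* Take $H=\kappa\ell+\ell^{6/7}$. Theorem 2 and Markov's inequality give
$$\langle\delta,\mathbf 1_{\{u>H\}}\rangle\le CM\ell^{-4/21}\ln\ell\le CM\ell^{-1/7}.$$
Lemma 1(b) now gives both lower bounds.

*2) Upper bound for positive semidefinite weights.* Let
$$T=2\lceil\ell/b\rceil,\qquad n=\lfloor1/(T\nu_0)\rfloor,\qquad n'=\lfloor n/\ell\rfloor.$$
Then $n\asymp e^\ell/\ell$ and $\ln n'=\ell-O(\ln\ell)$. For $\tau>0$ and $j\in\mathbb Z$, consider the discrete Cauchy kernel
$$p_\tau(j)=\int e^{-\tau|\omega|}e^{\iota j\omega}d\bar\omega=\frac{\tau\,(1-(-1)^je^{-\pi\tau})}{\pi(\tau^2+j^2)}>0.$$
Define a matrix on $\mathbb Z_n$ by $Q_\tau(i,j)=\sum_{k\in\mathbb Z}p_\tau(j-i+kn)$. It is a symmetric stochastic circulant with eigenvalues $e^{-2\pi\tau|k|/n}$, $-n/2<k\le n/2$. In particular, $Q_\tau Q_{\tau'}=Q_{\tau+\tau'}$.

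Take $A=Q_{1/T}$. This matrix is positive definite, and its eigenvalues on $\mathbb 1^\perp$ are at most $e^{-2\pi\nu_0}\le1-\nu_0=\sigma$.

Call agent $i\in\{1,\dots,n\}$ *active* at the times $iT\le t<(i+1)T$, and choose
$$g_{i,t}^2=G_\infty^2\ \text{ at active times},\qquad g_{i,t}^2=v_{i,t-1}\ \text{ otherwise}.\tag{16}$$
Then $\delta$ is supported on the active points, and an agent with $k$ active times contributes $1-\beta_2^k$ to $M$. Hence $M\ge(1-e^{-\ell})n$.

Let $f$ be the indicator of the points $(j\bmod n,\ jT)$ for $1\le j\le n+n'$. At an active point $(i,t)$, write $t=(i+\vartheta)T$ with $0\le\vartheta<1$. Then
$$(U_0^*f)_t(i)\ge\sum_{k=1}^{n'}p_{k-\vartheta}(k)\ge\sum_{k=1}^{n'}\Big(\frac1{2\pi k}-\frac C{k^2}\Big)=\frac\ell{2\pi}-O(\ln\ell).\tag{17}$$
Lemma 1(c) gives
$$R\le\Big(1+O\Big(\frac{\ln\ell}\ell\Big)\Big)\frac{2\pi hn}\ell.\tag{18}$$
Together with $\rho\le1$, this proves the upper bound on $\rho_+^*$.

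*3) Upper bound for general weights.* Use the $2n$ agents $(i,e)$, $e\in\{0,1\}$, and let
$$A=Q_{1/T}\otimes W,\qquad W=\frac12\begin{pmatrix}1-\sigma&1+\sigma\\1+\sigma&1-\sigma\end{pmatrix}.$$
The eigenvalues of $W$ are $1$ and $-\sigma$, so Assumption 1 holds. Make $(i,e)$ active at those times $iT\le t<(i+1)T$ with $t\equiv e\pmod 2$, and use (16). Each agent has $T/2\ge\ell/b$ active times, so $M\ge2(1-e^{-\ell})n$.

Place the same $f$ on the layer $e=0$. Since $T$ is even, every time lag $r$ used in (17) has the parity of the active agent's layer $e$. Also, $r\le n'T\le1/(\ell\nu_0)$. Each term of (17) is therefore multiplied by
$$W^r(e,0)=\frac{1+\sigma^r}2\ge1-\frac1\ell.$$
Thus (18) still holds, while the lower bound on $M$ has doubled. This proves the upper bound on $\rho^*$. ∎

*Proof of Proposition 1:* Since $0\le Ay_{t-1}\le h$, (3) implies
$$h\mathbb 1-y_t\le e^{-\delta_t/h}\,A(h\mathbb 1-y_{t-1}).$$
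Let $(i_t)$ be the stationary Markov chain with transition matrix $A$, and put $V=\sum_t\delta_t(i_t)$. Iterating the inequality gives $R\ge hN\,\mathbb E(1-e^{-V/h})$. Moreover,
$$N\,\mathbb EV=M,\qquad N\,\mathbb EV^2=\sum_{t,t'}\delta_t^\top A^{|t-t'|}\delta_{t'}=:\mathcal EM.$$
Using $1-e^{-x}\ge x/(1+x)$ and Cauchy–Schwarz, we obtain
$$R\ge N\,\mathbb E\frac V{1+V/h}\ge\frac{N(\mathbb EV)^2}{\mathbb EV+\mathbb EV^2/h}=\frac{hM}{h+\mathcal E}.$$

The eigenvalue $1$ contributes $M^2/N\le M$ to $\mathcal EM$. Every other eigenvalue $x$ contributes at most $\int P_x\|\widehat\delta\|^2d\bar\omega\le M$. Hence $\mathcal E\le k$.

For $|x|\le\sigma$, we also have
$$P_x\le\frac1b+\Big(\min\Big\{\frac2{\nu_0},\frac1s\Big\}-\frac1b\Big)_+.$$
Applying both parts of (5) on $\mathbb 1^\perp$ gives
$$\mathcal E\le2+\frac2\pi\int_{1/b}^{2/\nu_0}\arcsin\frac1r\,dr\le2+\frac2\pi\Big(\ell+\ln2+\frac18\Big)\le3+\frac{2\ell}\pi.$$
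Here we used $\int_1^\infty(\arcsin r^{-1}-r^{-1})\,dr=1+\ln2-\pi/2<1/8$. ∎

*Proof of Proposition 2:* Up to an arbitrarily small change in $\rho^\circ$, the given gradients $g^\circ_{i,t}$ vanish after some time $T$. Fix $\xi\in(0,1)$ and an integer $t_0$. For agent $i$, form a list consisting of $t_0$ copies of $\sqrt\epsilon$, called the warm-up, followed by $g^\circ_{i,1},\dots,g^\circ_{i,T}$. Append the negative of this list.

Let the chain move along a directed cycle of length $2(t_0+T)$, with a self-loop of probability $1/2$ at the initial state. It is irreducible and aperiodic. The rewards along the cycle are the list entries multiplied by $(1-\xi)(1-\gamma\lambda)$, and the loop has reward zero. Partial sums of rewards are then uniformly bounded. Set
$$r_{\max}=(1-\xi)(1-\gamma\lambda)G_\infty,\qquad D_\infty=\frac{\xi(1-\gamma\lambda)G_\infty}{1+\gamma}.$$
With $\phi\equiv1$, the trace $z_t$ increases to $1/(1-\gamma\lambda)$, and $g_{i,t}=z_t(r_{i,t}-(1-\gamma)\theta_{i,t})$.

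We claim that $\theta_{i,t}=O(\alpha)$. In this claim, constants may depend on everything except $\alpha$, time, and the trajectory. Bars denote network averages.

Suppose that Assumption 2 holds through time $t$. The adaptive steps are then $O(\alpha)$, so Assumption 1 gives $\theta_{i,t+1}-\bar\theta_{t+1}=O(\alpha)$. Since $y=U_0\delta'$ and the increments have total at most $N$, we have $\sum_{\tau\le t}|w_{i,\tau}-\bar w_\tau|=O(1)$. Also, $d_\tau=\bar w_\tau^{-1/2}$ is bounded and nonincreasing. Using
$$\bar m_\tau=\bar g_\tau-\frac{\beta_1}{1-\beta_1}(\bar m_\tau-\bar m_{\tau-1})$$
and summing by parts, we get, for $t'\le t+1$,
$$\bar\theta_{t+1}-\bar\theta_{t'}=\alpha\sum_{\tau=t'}^td_\tau\bar g_\tau+O(\alpha)=-\alpha(1-\gamma)\sum_{\tau=t'}^td_\tau z_\tau\bar\theta_\tau+O(\alpha).$$
The second equality holds because the rewards have bounded partial sums and $d_\tau z_\tau$ has bounded variation.

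If $\bar\theta_{t+1}\ne0$, let $t'$ be the first time from which $\bar\theta_\tau$ keeps the sign of $\bar\theta_{t+1}$ through time $t+1$. Then $\bar\theta_{t'}=O(\alpha)$, and the term containing the last sum points toward zero. Hence $\bar\theta_{t+1}=O(\alpha)$. It follows that $|g_{i,t+1}|\le(1-\xi)G_\infty+O(\alpha)\le G_\infty$ for small $\alpha$, which closes the induction. The claim also gives the bound $D_\infty$.

Finally, choose $t_0$ large, $\xi$ small, and then $\alpha$ small. During warm-ups and on the loop, $|g_{i,t}|\le\sqrt\epsilon$, so no increments occur. Each warm-up ends with $v_{i,t}$ arbitrarily close to $\epsilon$. Each subsequent pass through $\pm g^\circ$ therefore reproduces the prescribed second moments with uniformly small error. The first pass reproduces the prescribed increments up to a time shift and a small error, and all later increments have arbitrarily small total. By (3), $R$ and $M$ are 1-Lipschitz in $\delta$ for the norm $\sum_{i,t}|\delta_t(i)|$. Thus $|\rho-\rho^\circ|\le\eta$. ∎

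## VII. Examples

### A. Cycle Graph

Give weight $1/3$ to each agent and its two neighbors, so that $1-\sigma\asymp N^{-2}$. On this fixed network,
$$\inf\rho\asymp\min\Big\{1,\frac h{1+\ell}\Big\}.$$
For $h=1$ and fixed $\beta_2$, this has order $1/\ln N$.

Proposition 1 gives the lower bound. For the upper bound, we may assume that $\ell$ is large. Put $n=\lfloor\log_2N\rfloor$ and $T=\lceil1/b\rceil$. For $0\le i<2^n$ with binary digits $i_k$, let $\tau_i=1+\sum_ki_k4^k$. Call a position $k<n$ *coarse* if $4^k\ge C_0T$, where $C_0$ is a large absolute constant. There are $n'\asymp\ell$ coarse positions.

If at least half of the coarse digits of $i$ are zero, make $i$ active during $[\tau_i,\tau_i+T)$, and use (16). Then $M\ge(1-e^{-1})2^{n-1}$. Let $f$ be the indicator of all $2^n$ points $(j,\tau_j)$.

Fix an active point $(i,t)$ and a coarse position $k$ with $i_k=0$. There are $2^k$ labels $j$ that have $j_k=1$ and agree with $i$ above position $k$. They satisfy
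$$|j-i|<2^{k+1},\qquad 4^k/2\le\tau_j-t\le2\cdot4^k.$$
The local central limit theorem gives $(A^{\tau_j-t})_{ij}\ge c2^{-k}$. These sets of labels are disjoint for different $k$, so $(U_0^*f)_t(i)\ge cn'/2$. Lemma 1(c) yields $\rho\le Ch/\ell$.

### B. Star Graph

A star with equal edge weights has three distinct eigenvalues. Proposition 1 gives $\rho\ge h/(h+3)\ge1/4$ for every $N$, although the gap is $O(1/N)$. Slow mixing alone therefore does not force a large loss.

### C. Nonsymmetric Weights

Let $A=\sigma S+(1-\sigma)\mathbb 1\mathbb 1^\top/N$, where $(Sx)(i)=x(i-1)$ is the cyclic shift. This matrix is doubly stochastic and has norm $\sigma$ on $\mathbb 1^\perp$. Take $\beta_2=0$ and $h=1$, and let agent $i$ receive a unit increment at time $i$. Then $y_i(i)=1$, so every agent after the first accepts at most $1-\sigma$. Hence $\rho\le1/N+1-\sigma$, and the logarithmic guarantee fails without symmetry.

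## VIII. Conclusion

This article has determined how much of the second moment survives the clipping step of D-AMSTD(λ). For symmetric weights, the worst-case fraction is asymptotically $\pi/\ln[(1-\beta_2)/(1-\sigma)]$, and its reciprocal is the headroom needed to make the loss negligible. The result concerns the worst case: the extremal examples use gradients near $G_\infty$ and networks that mix much more slowly than the second moment forgets. The loss can be avoided entirely by clipping only the copy of the tracker that enters the learning rate and leaving the communicated state unclipped.

## References

[1] J. Zhu, T. Mao, M. Zhang, Q. Ge, Q. Wu, and K. Li, "Decentralized adaptive TD(λ) learning with linear function approximation: Nonasymptotic analysis," *IEEE Trans. Syst., Man, Cybern., Syst.*, 2024, doi: 10.1109/TSMC.2024.3382986.

[2] X. Chen, B. Karimi, W. Zhao, and P. Li, "On the convergence of decentralized adaptive gradient methods," 2021, *arXiv:2109.03194*.

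[3] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," in *Proc. Int. Conf. Learn. Represent. (ICLR)*, 2018.

[4] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, no. 2, pp. 322–329, 2010.

[5] S. S. Kia, J. Cortés, and S. Martínez, "Dynamic average consensus under limited control authority and privacy requirements," 2014, *arXiv:1401.6463*.

[6] J. Norris, Y. Peres, and A. Zhai, "Surprise probabilities in Markov chains," 2014, *arXiv:1408.0822*.

[7] D. Spector and C. B. Stockdale, "The weak-type (1,1) bound for the Hardy–Littlewood maximal function is $O(\sqrt n\log n)$," 2026, *arXiv:2609.05377*.

[8] I. Benjamini, R. Pemantle, and Y. Peres, "Martin capacity for Markov chains," *Ann. Probab.*, vol. 23, no. 3, pp. 1332–1346, 1995.

[9] S. J. Taylor and N. A. Watson, "A Hausdorff measure classification of polar sets for the heat equation," *Math. Proc. Cambridge Philos. Soc.*, vol. 97, pp. 325–344, 1985.
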